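\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\setcitestyle{round,aysep={ },yysep={;}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\score}{sc}

\title{NEARLY EXPONENTIALLY MANY NASH EQUILIBRIA IN CERTAIN TWO-CHOICE GAMES ON VERTEX-TRANSITIVE GRAPHS OF FIXED DEGREE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anti-coordination games on the circular ladder are known to have exponentially many pure Nash Equilibria (NE). We show that almost the same growth is forced by symmetry alone. Fix the degree $d$ and let the number of players $n$ be large. On every connected bipartite vertex-transitive graph of degree $d$, every two-choice anti-coordination game has at least $\exp(n/(\log n)^C)$ pure NE, where $C$ depends only on $d$. The same bound holds for the majority game, without the assumption of bipartiteness. In particular, for each $d$, all but finitely many vertex-transitive graphs of degree $d$ have an internal partition. This answers a question of DeVos on regular graphs in the vertex-transitive case, which includes all Cayley graphs.
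\end{abstract}

\bigbreak
{\emph{Keywords}: graphical game; vertex-transitive graph; internal partition; Nash Equilibrium}
\bigbreak
{Subject Classification: 91A43, 05C57, 05C70.}

\section{Introduction}\label{sec:intro}

In a graphical game [\citet{Kearns}] the payoff of a player depends only on their own choice and on the choices of their neighbours in a graph. The number of pure NE of a two-choice anti-coordination game on the ladder and on the circular ladder was studied in [\citet{SM}]. For the circular ladder with an even number of rungs, it grows like $\varphi^{n/2}$ for all generic payoffs, where $n$ is the number of players and $\varphi$ is the golden ratio. That paper asks how far this extends to other highly regular graphs and to other degrees. Its method joins blocks along a line, so it is not available for a graph such as an expander.

On a general graph, even a third equilibrium is hard to find. An \emph{internal partition} splits the vertices into two nonempty parts so that every vertex has at least half of its neighbours in its own part. These are the non-constant pure NE of the majority game. On a bipartite graph, exchanging the names of the two choices on one side turns the majority game into an anti-coordination game. It was asked in [\citet{DeVos}] whether, for each $d$, all but finitely many $d$-regular graphs have an internal partition.

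The answer is positive for $d=3,4$ [\citet{SD}], $d=6$ [\citet{BL}] and $d=5,8$ [\citet{LZ}]; see [\citet{Shapko}] for a recent account. Internal partitions also exist in triangle-free regular graphs of even degree [\citet{Kaneko}], in regular graphs of degree at least three without $4$-cycles [\citet{MY}], and in almost all regular graphs of a fixed even degree [\citet{LL}]. Cayley graphs were examined in [\citet{BNP}] as a possible source of counterexamples, and the abelian ones of degree $5$ were settled there.

We treat vertex-transitive graphs of any fixed degree, and we obtain $\exp(n/(\log n)^C)$ equilibria (Theorem~\ref{thm:main}). This covers the majority game on all large connected graphs of this kind, and all anti-coordination games on the bipartite ones. There are only $2^n$ pure profiles, so the exponent is correct up to the logarithmic factor.

The proof starts from a random profile that is a Lipschitz function of Gaussian noise and has nearly the largest expected potential among such profiles. Few players then want to switch. The difficulty is that their switches might start a cascade through the whole graph. Section~\ref{sec:thin} shows that a sparse invariant set which depends on the noise in a Lipschitz way breaks into small pieces, as do all its subsets. Section~\ref{sec:cascade} uses this to confine every cascade, and Section~\ref{sec:count} counts the resulting equilibria. Two calculations are left to the appendices.

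Several ideas are borrowed. The closest precedent for Section~\ref{sec:thin} is the entropy argument of [\citet{Fraczyk}], by which sparse factors of independent variables on exact groups are approximately hyperfinite; see also [\citet{CHV}]. We need a version for finite graphs, with an explicit size for the pieces, that holds for all subsets at once. The eigenvalue count in Appendix~\ref{app:entropy} is of the type used in [\citet{ABS}]. Optimising over Lipschitz functions of Gaussian noise is familiar from spin glasses [\citet{HS}].

\section{Definition of the game}\label{sec:defgame}

Let $G=(V,E)$ be a connected vertex-transitive simple graph of degree $d$ with $n$ vertices. Each vertex is a player who chooses $a$ or $b$. They play the game in Table~\ref{tab:payoff} against every neighbour and receive the average payoff. A pure NE is a choice for each player from which nobody gains by switching alone.

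\begin{table}[ht]
\centering
\caption{Payoffs of the row player and of the column player on one edge.}
\label{tab:payoff}
\begin{tabular}{|c|cc|}
\hline
 & $a$ & $b$\\ \hline
$a$ & $(p,p)$ & $(q,r)$\\
$b$ & $(r,q)$ & $(s,s)$\\ \hline
\end{tabular}
\end{table}

We consider two cases.
\begin{itemize}
\item \textbf{Case A (anti-coordination).} Here $x=r-p>0$ and $y=q-s>0$, and $G$ is bipartite.
\item \textbf{Case M (majority).} Here $p=s=1$ and $q=r=0$, and $G$ need not be bipartite.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $d$ and every $\kappa>0$ there are $C$ and $n_0$ such that the following holds for every connected vertex-transitive graph $G$ of degree $d$ with $n\ge n_0$ vertices.
\begin{itemize}
\item[(A)] If $G$ is bipartite, every anti-coordination game on $G$ has at least $\exp(n/(\log n)^C)$ pure NE.
\item[(M)] $G$ has at least $\exp(n/(\log n)^C)$ internal partitions in which both parts have at least $(\frac12-\kappa)n$ vertices.
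\end{itemize}
\end{theorem}

\subsection{A common form for both cases}

Let $U=V\times\{a,b\}$. For $w\in U$, let $\bar w$ be the other element belonging to the same player. We define a graph $H$ on $U$, which joins choices that support each other, and thresholds $\theta_w$.

In Case A, put $k=\lceil dy/(x+y)\rceil\in\{1,\dots,d\}$. Against $j$ neighbours playing $a$, the choice $a$ is a best response if $j\le k-1$, and $b$ is one if $j\ge k$. Join $(u,a)$ to $(v,b)$ whenever $uv\in E$, and put $\theta_{(v,a)}=d-k+\frac12$ and $\theta_{(v,b)}=k-\frac12$.

In Case M, join $(u,a)$ to $(v,a)$ and $(u,b)$ to $(v,b)$ whenever $uv\in E$, and put $\theta_w=d/2$.

In both cases $2\theta_w$ is a positive integer and $\theta_w+\theta_{\bar w}=d$. Moreover, $H$ is the disjoint union of two copies of $G$, its \emph{halves}, and each player has one element in each half. In Case A this is where bipartiteness is needed: if the sides are $V_1,V_2$, one half is $(V_1\times\{a\})\cup(V_2\times\{b\})$. Let $A$ be the adjacency matrix of $H$.

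A \emph{profile} is a vector $\sigma\in[0,1]^U$ with $\sigma_w+\sigma_{\bar w}=1$. A pure profile is the indicator of a set $X\subseteq U$. We call it \emph{stable} if every $w\in X$ has at least $\theta_w$ neighbours in $X$. Stable profiles are NE. Define the potential
\[
\Phi(\sigma)=\frac12\Big(\sum_{ww'\in E(H)}\sigma_w\sigma_{w'}-\sum_{w\in U}\theta_w\sigma_w\Big).
\]
The two halves contribute the same amount to $\Phi$, up to an additive constant. So if $P$ lies in one half, and we set $\sigma_w=0$ and $\sigma_{\bar w}=1$ for all $w\in P$, then $\Phi$ increases by
\begin{equation}\label{eq:switch}
\sum_{w\in P}\sigma_w\big(\theta_w-(A\sigma)_w\big)+\sum_{ww'\in E(H[P])}\sigma_w\sigma_{w'}.
\end{equation}

Let $\Gamma$ be the automorphism group of $G$, extended in Case M by the exchange $a\leftrightarrow b$. It preserves $H$, $\theta$ and $\Phi$, and it permutes the halves.

\subsection{Notation and standard tools}

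Unless stated otherwise, constants depend only on $d$, and $n$ is sufficiently large. The norm $\|\cdot\|$ is Euclidean, and Lipschitz constants refer to it. We write $h(S)=\sum_{w\in S}h_w$, $t_+=\max(t,0)$ and $\clip(t)=\min(1,t_+)$. Operations on vectors act on each coordinate. The number of edges inside $S$ is $e(S)$, and the number between disjoint sets $S,T$ is $e(S,T)$.

For $L\ge1$, a random vector is \emph{$L$-tame} if its law is $\Gamma$-invariant and it is an $L$-Lipschitz function of a standard Gaussian vector of some finite dimension. We use three standard facts.
\begin{itemize}
\item[(F1)] If $F$ is a real $L$-Lipschitz function of a standard Gaussian vector, then $\Pr(F\le\E F-t)\le e^{-t^2/(2L^2)}$ for $t\ge0$ [\citet{BGL}].
\item[(F2)] If $J$ is continuous and concave on the nonnegative orthant, the maximiser of $\langle h,\xi\rangle+J(\xi)-\frac12\|\xi\|^2$ over $\xi\ge0$ is unique and is $1$-Lipschitz in $h$.
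\item[(F3)] A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant [\citet{Kirszbraun}]. Averaging the extension over $\Gamma$ makes it equivariant. This increases neither its Lipschitz constant nor its maximum distance, over an invariant set, from an equivariant map.
\end{itemize}

\section{Sparse random sets}\label{sec:thin}

Fix $\eta=1/50$. For a set $S$ of vertices of $G$ or $H$, let $\cut_K(S)$ be the least number of edges whose removal from the subgraph induced by $S$ leaves components with at most $K$ vertices. A set is \emph{thin} if every subset $S$ of it satisfies $\cut_K(S)\le\eta|S|$.

\begin{proposition}\label{prop:thin}
There are $\varepsilon_1>0$ and $C_1$ with the following property. Let $f\in[0,1]^V$ be $L$-tame with $\E f_v\le\varepsilon_1$, and let $K\ge(L\log n)^{C_1}$. Then $\{v:f_v\ge\frac12\}$ is thin with probability at least $1-1/n$.
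\end{proposition}

Call $S\subseteq V$ \emph{expanding} if $e(T,S\setminus T)\ge\eta|T|/4$ for all $T\subseteq S$ with $|T|\le K$. By repeatedly removing a set that violates this condition, we find in every set $R$ an expanding subset $R^*$, possibly empty, such that
\begin{equation}\label{eq:peel}
\cut_K(R)\le\eta|R|/4+d|R^*|.
\end{equation}
The next lemma says that a Lipschitz vector has little room for expanding sets where it is far above its mean. It is proved in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
Let $Y\in[0,\infty)^V$ be a bounded $L$-Lipschitz function of a standard Gaussian vector. Let $c>0$ satisfy $\E Y_v\le c$ for all $v$, and let $K\ge(L/c)^4$. Give the expanding sets weights $\lambda_S\ge0$, measurable in the Gaussian vector, such that $B_v:=\sum_{S\ni v}\lambda_S\le Y_v$. Then, for a constant $C_0$,
\[
\sum_v\E\big[B_v\log(1+Y_v/c)\big]\le C_0\sum_v\E Y_v .
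\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Replace $f$ by $\clip(2f)$. It is now $2L$-tame with mean at most $2\varepsilon_1$, and the set in question is $\{f=1\}$.

\emph{Step 1: packing the sets that are hard to cut.} For $\tau\in[\eta/2,\eta]$ and $T\subseteq V$, put
\[
\score(T)=\cut_K(T)-\tau|T|-d\sum_{v\in T}(1-f_v).
\]
Choose weights $\lambda_T\ge0$ on the nonempty sets to maximise
\[
\sum_T\lambda_T\score(T)-\tfrac12\|\xi\|^2,\qquad\text{where }\xi=\sum_T\lambda_T\one_T .
\]
For measurability, take the optimal weights of least norm. By (F2), $\xi$ is unique and is $d$-Lipschitz in $f$. It is equivariant, and hence $2dL$-tame. The optimality conditions are
\begin{equation}\label{eq:kkt}
\score(T)\le\xi(T)\quad\text{for all }T,\qquad\text{with equality if }\lambda_T>0 .
\end{equation}
So the optimal value is $\frac12\|\xi\|^2$. By the envelope theorem, its derivative in $\tau$ is $-\|\xi\|_1$. Also $\score(T)\le d\,f(T)$, so $\|\xi\|^2\le d\langle f,\xi\rangle$ and $\|\xi\|\le d\|f\|$. By transitivity, $\mu(\tau)=\E\xi_v^2$ and $\nu(\tau)=\E\xi_v$ do not depend on $v$, and
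\begin{equation}\label{eq:ode}
\mu'=-2\nu,\qquad \mu\le2d^2\varepsilon_1 .
\end{equation}

Let $\lambda_T>0$ and $R\subseteq T$. Since $\cut_K(T)\le\cut_K(R)+\cut_K(T\setminus R)+e(R,T\setminus R)$, conditions \eqref{eq:kkt} give
\[
0\le\xi(R)\le\score(T)-\score(T\setminus R)\le\cut_K(R)-\tau|R|+e(R,T\setminus R).
\]
Taking $R=\{v\}$ shows that $\xi_v\le d$. For general $R$, \eqref{eq:peel} gives
\begin{equation}\label{eq:core}
\eta|R|/4\le d|R^*|+e(R,T\setminus R).
\end{equation}

\emph{Step 2: most of the mass of $\xi$ is at low levels.} Put $N(t)=\E[\xi_v\one_{\xi_v>t}]$. We claim that there is a constant $D\ge2$ such that
\begin{equation}\label{eq:halving}
N(D^2c)\le N(c)/2\qquad\text{whenever }c\ge2\nu\text{ and }K\ge(4dL/c)^4 .
\end{equation}
For $t\in[Dc,D^2c]$, apply \eqref{eq:core} to $R_T=T\cap\{\xi>t\}$ and sum with the weights $\lambda_T$. With $B=\sum_T\lambda_T\one_{R_T^*}$, this gives
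\[
\frac\eta4\,nN(t)\le d\,\E\|B\|_1+\E\,I(t),\qquad
I(t)=\sum_v\sum_{u\sim v}\xi_u\one_{\xi_u\le t<\xi_v}.
\]
Let $Y=2(\xi-c)_+$. Then $B\le Y$ and $\E Y_v\le2N(c)\le c$. Also $Y_v\ge Dc$ wherever $B_v>0$. Lemma~\ref{lem:entropy} therefore gives $\E\|B\|_1\le2C_0nN(c)/\log D$.

For the other term, $\xi_u\log(\xi_v/\xi_u)\le\xi_v$ gives
\[
\int_{Dc}^{D^2c}\E\,I(t)\,\frac{dt}{t}\le d\,nN(c).
\]
So $\E\,I(t)\le d\,nN(c)/\log D$ for some $t$ in the range. As $N$ is nonincreasing, \eqref{eq:halving} follows for large $D$.

Define $\alpha\in(0,\frac12]$ by $D^{2\alpha}=2$, and let $c_0=\max(2\nu,(\log n)^{-2/\alpha})$. If $C_1$ is large, \eqref{eq:halving} applies to all $c\ge c_0$. Hence $N(t)\le2\nu(c_0/t)^\alpha$ for all $t>0$, and
\begin{equation}\label{eq:moment}
\mu=\int_0^dN(t)\,dt\le4d\nu c_0^\alpha\le\max\Big(8d\nu^{1+\alpha},\ \frac{4d\nu}{(\log n)^2}\Big).
\end{equation}

\emph{Step 3: increasing $\tau$.} By \eqref{eq:ode} and \eqref{eq:moment}, the set of $\tau$ with $\mu(\tau)>n^{-3}$ has length at most
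\[
\int_{n^{-3}}^{2d^2\varepsilon_1}\Big(\Big(\frac{8d}{\mu}\Big)^{1/(1+\alpha)}+\frac{4d}{\mu(\log n)^2}\Big)\,d\mu .
\]
This is less than $\eta/4$ when $\varepsilon_1$ is small and $n$ is large. Thus $\mu(3\eta/4)\le n^{-3}$. Take $\tau=3\eta/4$. If some $S\subseteq\{f=1\}$ has $\cut_K(S)>\eta|S|$, then \eqref{eq:kkt} forces $\xi_v>\eta/4$ for some $v$. This has probability at most $16\eta^{-2}n^{-2}\le1/n$.
\end{proof}

\section{Cascades}\label{sec:cascade}

We now work in $H$. For $h\in\R^U$ and $S\subseteq U$, put
\[
g_h(S)=h(S)+e(S),
\]
which is the form that \eqref{eq:switch} takes for a subset of a pure profile. A \emph{cascade} for $h$ is a sequence of distinct elements $w_1,w_2,\dots$ such that each one increases $g_h$ by at least $\frac12$ when it is added to its predecessors.

A pair $(h,\pi)\in\R^U\times\R^U$ is \emph{admissible} if $h\le d$, $\pi\ge0$ and
\begin{equation}\label{eq:price}
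g_h(S)\le\pi(S)+\cut_K(S)\qquad\text{for all }S\subseteq U .
\end{equation}
One can think of $\pi$ as a price that absorbs the gain of every coalition of at most $K$ players. Larger coalitions may still gain a great deal. The next result says that a cascade does not reach them.

\begin{proposition}\label{prop:cascade}
There are $\varepsilon_2>0$ and $C_2\ge1$ with the following property. Let $K\ge(L\log n)^{C_2}$, and let $(h,\pi)$ be $L$-tame and always admissible, with $\E\|\pi\|_1\le\varepsilon_2n$. Then, with probability $1-o(1)$, every cascade for $h$ has length at most $3\|\pi\|_1$.
\end{proposition}

We will build a sparse tame set that contains every cascade. One round of the construction halves the part that is missed, but multiplies the Lipschitz constant by a fixed factor. We cannot afford $\log n$ such factors, so a second operation will reset the constant at intervals.

\subsection{Robust sets}

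For $t>0$, a set $S$ is \emph{$t$-robust} for $h$ if
\[
g_h(S)-g_h(S\setminus R)=g_h(R)+e(R,S\setminus R)\ge t|R|\qquad\text{for all }R\subseteq S .
\]
This property is preserved when $h$ increases or $t$ decreases. Every initial segment of a cascade is $\frac12$-robust, as we see by adding up the increments of the elements of $R$. If $(h,\pi)$ is admissible and $S$ is thin and $t$-robust, then
\begin{equation}\label{eq:size}
(t-\eta)|S|\le\|\pi\|_1 .
\end{equation}
The following lemma is a standard fact about parametric minimum cuts [\cit{CD}].

\begin{lemma}\label{lem:levels}
There is an equivariant $1$-Lipschitz map $Q:\R^U\to[0,\infty)^U$ such that, for every $t>0$, the set $\{Q(h)\ge t\}$ is $t$-robust for $h$ and contains all $t$-robust sets.
\end{lemma}

\begin{proof}
Since $g_h$ is supermodular, $g_h(S)-t|S|$ has a largest maximiser $S_t$, which is $t$-robust. If $D$ is $t$-robust, then
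\[
g_h(S_t\cup D)-g_h(S_t)\ge g_h(D)-g_h(D\cap S_t)\ge t|D\setminus S_t|,
\]
so $D\subseteq S_t$. The sets $S_t$ thus decrease with $t$. Robustness is a closed condition in $t$, so $S_t=\{Q(h)\ge t\}$ for a vector $Q(h)\ge0$. This vector maximises
\[
\int_0^\infty\big(g_h(\{\xi\ge t\})-t|\{\xi\ge t\}|\big)\,dt
=\langle h,\xi\rangle+\sum_{ww'\in E(H)}\min(\xi_w,\xi_{w'})-\tfrac12\|\xi\|^2
\]
over $\xi\ge0$, and (F2) applies.
\end{proof}

\subsection{One round}\label{sec:round}

Everything below is a deterministic equivariant function of the admissible pair $\mathbf u=(h,\pi)$. Let $\Omega$ be an invariant Borel set of admissible pairs. A Lipschitz function $z=z(\mathbf u)\in[0,1]^U$, defined on all admissible pairs, is a \emph{$(t,\delta)$-cover on $\Omega$} if, for all $\mathbf u\in\Omega$,
\begin{align}
&\|z\|_1\le\|\pi\|_1/\eta+\varepsilon_2n,\label{eq:cover1}\\
&|D\setminus\{z=1\}|\le\delta\quad\text{for every thin set $D$ that is $t$-robust for $h$.}\label{eq:cover2}
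\end{align}
We will always have $\frac14\le t\le\frac12$ and $0<\delta\le2n$.

Fix an integer $\ell\ge1$ with $(24d)^2\big(5d/(5d+1)\big)^\ell\le\frac12$. A \emph{round} enlarges a cover $z$ and then keeps only its robust part:
\begin{equation}\label{eq:round}
\rho_w=\clip\Big(\sum_{\operatorname{dist}(w,w')\le\ell}\big(z_{w'}+\pi_{w'}/\eta\big)\Big),\qquad
\xi=Q\big(h-4d(1-\rho)\big),\qquad
z'=\clip\Big(\frac{\xi}{2\eta}-1\Big).
\end{equation}
If $z$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, these three functions are $O(\Lambda)$-Lipschitz. Let $\Omega'$ consist of those $\mathbf u\in\Omega$ for which $\{\rho>\frac12\}$ is thin. We show that $z'$ is a $(t,\delta/2)$-cover on $\Omega'$.

If $\rho_w\le\frac12$, then $h_w-4d(1-\rho_w)\le-d$, so $w$ lies in no robust set for the penalised vector. Thus $\xi$ is supported in $\{\rho>\frac12\}$. On $\Omega'$ the set $\{\xi\ge2\eta\}$ is therefore thin, and it is $2\eta$-robust for $h$. By \eqref{eq:size},
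\begin{equation}\label{eq:sparse}
\|z'\|_1\le|\{\xi\ge2\eta\}|\le\|\pi\|_1/\eta ,
\end{equation}
which proves \eqref{eq:cover1}.

Put $W=\{\rho=1\}$, and let $D$ be thin and $t$-robust. Let $R_j$ be the part of $D$ at distance greater than $j$ from $\{z=1\}\cup\{\pi\ge\eta\}$. Then $|R_0|\le\delta$ and $D\setminus W\subseteq R_\ell$. For $j\ge1$, robustness and \eqref{eq:price} give
\[
t|R_j|\le g_h(R_j)+e(R_j,D\setminus R_j)\le2\eta|R_j|+d\big(|R_{j-1}|-|R_j|\big).
\]
Since $t-2\eta\ge\frac15$, we get $|R_j|\le\frac{5d}{5d+1}|R_{j-1}|$, and so
\begin{equation}\label{eq:missed}
|D\setminus W|\le\frac{\delta}{2(24d)^2}.
\end{equation}

We also need a comparison inequality. Suppose that $\chi\ge0$ is supported in $D$, and that $\{\chi\ge t'\}$ is $t'$-robust for $h$ for every $t'>0$. Remove the penalty $4d(1-\rho)$ on $D$. This changes the argument of $Q$ by at most $4d|D\setminus W|^{1/2}$ in norm, and makes the value of $Q$ at least $\chi$ in every coordinate. Hence
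\begin{equation}\label{eq:compare}
\|(\chi-\xi)_+\|\le4d\,|D\setminus W|^{1/2}.
\end{equation}
Take $\chi=t\one_D$. As $t-4\eta\ge\frac16$, we get $|D\setminus\{\xi\ge4\eta\}|\le(24d)^2|D\setminus W|\le\delta/2$. This proves \eqref{eq:cover2} for $z'$.

\subsection{Resetting the Lipschitz constant}\label{sec:reset}

Take $\varepsilon_2\le\frac12$, and put $M=\lceil\log_2n\rceil+2$ and $\gamma=1/(8M)$. Let $T$ be the least integer with
\begin{equation}\label{eq:T}
40d\,2^{-T/2}/\gamma\le\varepsilon_2 ,
\end{equation}
so that $T=O(\log\log n)$. Apply $T$ rounds to a $(t,\delta)$-cover. Let $\rho,W,\xi$ be those of the last round, and let $\Omega$ now be the set that remains after it. Put $\delta'=2^{-T}\delta$ and $\hat\xi=(\xi-t)_+$. On $\Omega$, every thin $t$-robust set $D$ has $|D\setminus W|\le\delta'$, by \eqref{eq:missed}.

The main point is that $\hat\xi$ has a bounded Lipschitz constant on $\Omega$, up to an additive error. Let $\mathbf u=(h,\pi)$ and $\mathbf u'=(h',\pi')$ lie in $\Omega$. Combine the gains of the first with the region of the second:
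\[
\chi=Q\big(h-4d(1-\rho(\mathbf u'))\big).
\]
Then $\|\chi-\xi(\mathbf u')\|\le\|h-h'\|$. The set $D=\{\chi\ge t\}$ is $t$-robust for $h$. It lies in $\{\rho(\mathbf u')>\frac12\}$, so it is thin. Applying \eqref{eq:compare} at $\mathbf u$ to the vector $\chi\one_D$ gives
\[
\big\|\big((\chi-t)_+-\hat\xi(\mathbf u)\big)_+\big\|\le4d\sqrt{\delta'} .
\]
So the positive part of $\hat\xi(\mathbf u')-\hat\xi(\mathbf u)$ has norm at most $\|h-h'\|+4d\sqrt{\delta'}$. Exchanging the two points, we obtain
\begin{equation}\label{eq:coarse}
\|\hat\xi(\mathbf u)-\hat\xi(\mathbf u')\|\le2\|\mathbf u-\mathbf u'\|+8d\sqrt{\delta'} .
\end{equation}

Choose a maximal subset of $\Omega$ whose points are at distance at least $\sqrt{\delta'}$ from each other. By \eqref{eq:coarse}, $\hat\xi$ is $10d$-Lipschitz on it. Extend from this subset and average, as in (F3). Every point of $\Omega$ is within $\sqrt{\delta'}$ of the subset, so we obtain an equivariant $10d$-Lipschitz function $F$ with
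\[
\|F-\hat\xi\|\le20d\sqrt{\delta'}\qquad\text{on }\Omega .
\]

Define $z^{\rm new}=\clip(F/\gamma)$, which is $(10d/\gamma)$-Lipschitz. On $\Omega$, \eqref{eq:sparse} and \eqref{eq:T} give
\[
\|z^{\rm new}\|_1\le|\{\xi>t\}|+\sqrt{2n}\cdot20d\sqrt{\delta'}/\gamma\le\|\pi\|_1/\eta+\varepsilon_2n .
\]
If $D$ is thin and $(t+2\gamma)$-robust, then \eqref{eq:compare} gives $\|(2\gamma\one_D-F)_+\|\le24d\sqrt{\delta'}$. Therefore
\[
|D\setminus\{F\ge\gamma\}|\le(24d)^2\delta'/\gamma^2\le\delta/2 .
\]
Thus $z^{\rm new}$ is a $(t+2\gamma,\delta/2)$-cover on $\Omega$, and its Lipschitz constant does not depend on that of the cover we started with.

\subsection{Confining the cascades}

\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
The function $z=0$ is a $(\frac14,2n)$-cover on all admissible pairs. Apply the construction of Section~\ref{sec:reset} $M$ times. The result is a $(\frac12,\frac12)$-cover $z$. Perform one more round, and let $\rho$ and $\Omega$ be its region and the remaining set of pairs.

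We first check that $\Omega$ has probability $1-o(1)$. At most $T$ rounds occur between resets, so every function that we constructed is $(\log n)^{O(1)}$-Lipschitz in $\mathbf u$. Suppose that the pairs discarded before some round have probability at most $\varepsilon_2$. Then \eqref{eq:cover1} and \eqref{eq:round} give $\E\|\rho\|_1=O(\varepsilon_2n)$ in that round. If $\varepsilon_2$ is small and $C_2$ is large, Proposition~\ref{prop:thin} applies to $f_v=\max(\rho_{(v,a)},\rho_{(v,b)})$. Each half of $H$ is a copy of $G$, so $\{\rho>\frac12\}$ is thin with probability at least $1-1/n$. By induction, the total discarded probability is at most $(MT+1)/n=o(1)$.

Now let $\mathbf u\in\Omega$. Every thin $\frac12$-robust set lies in $\{z=1\}$, and $\{\rho=1\}$ is thin. Let $D_i$ consist of the first $i$ elements of a cascade, and assume by induction that $D_i$ is thin. Then $D_i\subseteq\{z=1\}$. The next element $w$ either has a neighbour in $D_i$, or satisfies $h_w\ge\frac12$, in which case $\pi_w\ge\frac12$ by \eqref{eq:price}. Either way $D_{i+1}\subseteq\{\rho=1\}$, so $D_{i+1}$ is thin. The whole cascade is therefore thin, and \eqref{eq:size} bounds its length by $3\|\pi\|_1$.
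\end{proof}

\section{The number of Nash Equilibria}\label{sec:count}

For a profile $\sigma$, put
\begin{equation}\label{eq:h}
h=\theta-A\sigma-2d(1-\sigma).
\end{equation}
We have $|\theta_w-(A\sigma)_w|\le d$ and $\sigma_w\sigma_{w'}\ge1-(1-\sigma_w)-(1-\sigma_{w'})$. So for $P$ within one half, the increase \eqref{eq:switch} is at least $g_h(P)$. The next lemma, proved in Appendix~\ref{app:round}, says that either there are small prices or the profile can be improved.

\begin{lemma}\label{lem:improve}
Let $\sigma$ be an $L$-tame profile, and let $K\ge\log n$ be an integer. There is an equivariant $1$-Lipschitz function $\pi=\pi(h)\ge0$ such that $(h,\pi+2/K)$ is admissible. There is also a $K^9L$-tame profile $\sigma'$ such that, for a constant $c_1>0$,
\[
\E\Phi(\sigma')\ge\E\Phi(\sigma)+c_1\E\|\pi\|^2-O(n/\log n).
\]
\end{lemma}

We now prove Theorem~\ref{thm:main}. We may assume that $\kappa\le1/(2d+2)$.

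\subsection{Choosing the random profile}

Let $\Psi(L)$ be the supremum of $\E\Phi(\sigma)/n$ over $L$-tame profiles. The constant profile $\frac12$ is one of them, $|\Psi(L)|\le d$, and $\Psi$ is nondecreasing. Put $L_0=\log n$ and $L_{j+1}=L_j^{50C_2}$. Let $\beta>0$ be small in terms of $d$ and $\kappa$. For some $j\le2d/\beta+1$ we have
\[
\Psi(L_{j+1})\le\Psi(L_j)+\beta .
\]
Write $L=L_j$, which is at most a fixed power of $\log n$. Choose an $L$-tame profile $\sigma^0$ with $\E\Phi(\sigma^0)\ge(\Psi(L)-\beta)n$.

We make this profile nearly pure. Let $\mathcal N$ be the standard normal distribution function, take new independent standard Gaussians $\zeta_v$, and define the profile $\sigma$ by
\[
\sigma_{(v,a)}=\clip\Big(\tfrac12+\big(\sigma^0_{(v,a)}-\mathcal N(\zeta_v)\big)\log n\Big).
\]
It is $L^3$-tame; the exchange $a\leftrightarrow b$ corresponds to $\zeta\mapsto-\zeta$. Given $\sigma^0$, the players are independent, their means are within $1/\log n$ of $\sigma^0$, and each is fractional with probability at most $1/\log n$. Since $\Phi$ is affine in each player, $\E\Phi(\sigma)=\E\Phi(\sigma^0)+o(n)$. The vector $m=\min(\sigma,1-\sigma)$ satisfies $\E\|m\|_1=o(n)$.

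Apply Lemma~\ref{lem:improve} to $\sigma$ with $K=\lceil L^{5C_2}\rceil$. The profile $\sigma'$ is $L_{j+1}$-tame, so $c_1\E\|\pi\|^2\le(2\beta+o(1))n$. Put
\[
h^*=h+Am+2dm,\qquad \pi^*=\pi+2/K+Am+2dm .
\]
As $h^*=\theta-A(\sigma-m)-2d(1-\sigma-m)\le d$, the pair $(h^*,\pi^*)$ is admissible. It is $L^4$-tame, and for small $\beta$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:smallprice}
\E\|\pi^*\|_1\le\min(\varepsilon_2,\kappa/56)\,n .
\end{equation}
So Proposition~\ref{prop:cascade} applies to it.

\subsection{Finding an equilibrium nearby}

Let $X=\{\sigma>\frac12\}$. The vector $\sigma-m$ vanishes outside $X$, and $1-\sigma-m$ vanishes on $X$. Hence $h^*_w\ge\theta_w-(A\one_X)_w$ for $w\in X$.

Repeatedly delete from $X$ an element $w$ that has fewer than $\theta_w$ remaining neighbours. It then has at most $\theta_w-\frac12$ of them, so the deleted elements form a cascade $D$ for $h^*$. With probability $1-o(1)$ we have $|D|\le3\|\pi^*\|_1$.

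Among the pure profiles containing $X\setminus D$, let $X'$ maximise $\Phi$. The elements of $X\setminus D$ have enough neighbours already. By \eqref{eq:switch}, the other elements of $X'$ do too, since otherwise a single switch would increase $\Phi$. So $X'$ is stable. We have $\|\one_X-\sigma\|_1=\|m\|_1$ and $n-|X|\le\|m\|_1$, and therefore
\[
\|\one_{X'}-\sigma\|_1\le2\|m\|_1+2|D|\le7\|\pi^*\|_1 .
\]

Let $\bar\sigma=\E\sigma_{(v,a)}$, which does not depend on $v$. By (F1), $\sum_v\sigma_{(v,a)}$ is within $\kappa n/2$ of $\bar\sigma n$ with probability $1-o(1)$. Combining this with \eqref{eq:smallprice} and Markov's inequality, we find that with probability at least $\frac12$ there is a stable profile $X'$ such that
\begin{equation}\label{eq:near}
\|\one_{X'}-\sigma\|_1\le\kappa n/2,\qquad
\big|\,|X'\cap(V\times\{a\})|-\bar\sigma n\,\big|\le\kappa n .
\end{equation}

\subsection{Counting}

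In Case M, invariance gives $\bar\sigma=\frac12$. In Case A, every player of a stable profile has a neighbour with the opposite choice, so each choice is made by at least $n/(d+1)$ players. By \eqref{eq:near}, in both cases $\min(\bar\sigma,1-\bar\sigma)\ge\kappa$.

Fix a pure profile $X'$. The variable $\|\one_{X'}-\sigma\|_1$ has mean at least $2\kappa n$, and it is a $\sqrt{2n}\,L^3$-Lipschitz function of the noise. By (F1), this particular $X'$ satisfies \eqref{eq:near} with probability at most $\exp(-\kappa^2n/(4L^6))$. Thus at least
\[
\tfrac12\exp\big(\kappa^2n/(4L^6)\big)
\]
stable profiles satisfy the second inequality in \eqref{eq:near}. In Case A they are the required NE. In Case M they give internal partitions with both parts of size at least $(\frac12-\kappa)n$, each partition arising at most twice. Since $L$ is at most a fixed power of $\log n$, Theorem~\ref{thm:main} follows.\qed

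\section{Discussion}\label{sec:discussion}

A circular ladder with an even number of rungs is bipartite and vertex-transitive. Theorem~\ref{thm:main} shows that, at fixed degree, these two properties already force $\log N_{NE}=n^{1-o(1)}$, where $N_{NE}$ is the number of pure NE of an anti-coordination game. The bound is uniform in the payoffs. This extends to every degree, in a coarse form, the observation of [\citet{SM}] that the growth on the circular ladder does not depend on them. When $dy/(x+y)$ is not an integer, all the equilibria that we find are strict.

A disconnected graph has an obvious internal partition. So part (M) implies that, for each $d$, only finitely many vertex-transitive graphs of degree $d$ have none. The equal treatment of $a$ and $b$ in Case M cannot simply be dropped: if one neighbour playing $a$ makes $a$ strictly better, a connected graph has at most two pure NE.

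The main use of transitivity is to turn a small average into a small expectation at every vertex, as Lemma~\ref{lem:entropy} requires. Without it, the dissatisfied players could always gather in the same small part of the graph. We have made no attempt to optimise $C$ or $n_0$, and the proof gives very large values for both.

\section{Further study}\label{sec:further}

We do not know whether the logarithmic factor can be removed. It enters in two places: Proposition~\ref{prop:thin} excludes rare events everywhere in the graph at once, and Section~\ref{sec:reset} is applied about $\log n$ times.

Anti-coordination on non-bipartite vertex-transitive graphs is not covered either. There $H$ is connected, and two switches in the same cascade can work against each other. As a result, $g_h$ need not be a lower bound for the gain in potential, and the proof of Lemma~\ref{lem:improve} fails.

\appendix
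\numberwithin{equation}{section}

\section{The entropy inequality}\label{app:entropy}

We prove Lemma~\ref{lem:entropy}.

\subsection{Vectors on an expanding set}

Put $\lambda=(\eta/4)^2/(2d)$. Let $S$ be expanding, and let $\psi_v$, $v\in S$, be the rows of a matrix with operator norm at most $\Lambda$. We claim that
\begin{equation}\label{eq:spectral}
\sum_{v\in S}\|\psi_v\|^2\le\frac2\lambda\sum_{uv\in E(G[S])}\|\psi_u-\psi_v\|^2+\frac{3\Lambda^2|S|}{\sqrt K}.
\end{equation}
Let $\mathcal L$ be the Laplacian of $G[S]$. If $\phi\ge0$ has support of size at most $K$, then integration over the level sets of $\phi^2$, followed by Cauchy--Schwarz, gives
\[
\frac\eta4\|\phi\|^2\le\sum_{uv\in E(G[S])}|\phi_u^2-\phi_v^2|\le\langle\phi,\mathcal L\phi\rangle^{1/2}\sqrt{2d}\,\|\phi\| .
\]
So $\langle\phi,\mathcal L\phi\rangle\ge\lambda\|\phi\|^2$. For a probability vector $\phi$, apply this to $(\phi-1/K)_+$ to get $\langle\phi,\mathcal L\phi\rangle\ge\lambda(\|\phi\|^2-2/K)$. It follows that
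\[
\|e^{-t\mathcal L}\one_{\{v\}}\|^2\le2/K+e^{-2\lambda t}.
\]
Choose $t$ with $e^{-2\lambda t}=1/K$ and sum over $v$. Then $\operatorname{tr}e^{-2t\mathcal L}\le3|S|/K$, so at most $3|S|/\sqrt K$ eigenvalues of $\mathcal L$ are at most $\lambda/2$. Expand the matrix in an orthonormal eigenbasis of $\mathcal L$. Each of these eigenvalues contributes at most $\Lambda^2$ to the left side of \eqref{eq:spectral}, and the others contribute at most the first term on the right.

\subsection{Adding noise}

Let $P_t$ be the Ornstein--Uhlenbeck semigroup. For a bounded measurable vector $F$ and a smooth convex function $\Theta$, Gaussian integration by parts [\citet{BGL}] gives
\begin{equation}\label{eq:ou}
\E\Theta(F)-\Theta(\E F)=\int_0^\infty\E\sum_{i,j}\partial_{ij}\Theta(P_tF)\,\langle\nabla P_tF_i,\nabla P_tF_j\rangle\,dt .
\end{equation}
For a bounded function $Z\ge0$, write $\psi[Z]=\nabla\log(c+P_tZ)$, and put $\psi_v=\psi[Y_v]$. The matrix with rows $\psi_v$ has operator norm at most $e^{-t}L/c$.

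Suppose that $0\le Z\le Y_v$. Use \eqref{eq:ou} with $F=(c+Z,c+Y_v)$ and $\Theta(z_1,z_2)=z_1\log(z_1/z_2)$. The integrand is $(c+P_tZ)\|\psi[Z]-\psi_v\|^2$. Moreover, $\Theta(F)\le0$ and $-\Theta(\E F)\le\E Y_v-\E Z$. Therefore
\begin{equation}\label{eq:close}
\int_0^\infty\E\big[(P_tZ)\|\psi[Z]-\psi_v\|^2\big]\,dt\le\E Y_v .
\end{equation}
Next use $F=Z$ and $\Theta(z)=(z+2c)\log(1+z/c)-2z$. Here $\Theta''(z)=z/(z+c)^2$, $\Theta(0)=0$, and $\Theta'\le1$ on $[0,c]$. Since $\E Z\le c$,
\begin{equation}\label{eq:long}
\int_0^\infty\E\big[(P_tZ)\|\psi[Z]\|^2\big]\,dt\ge\E\big[Z\log(1+Z/c)\big]-3\E Z .
\end{equation}

For an edge $uv$, put $B_{uv}=\sum_{S\ni u,v}\lambda_S\le\min(Y_u,Y_v)$. Compare both $\psi_u$ and $\psi_v$ with $\psi[B_{uv}]$. By \eqref{eq:close},
\[
\int_0^\infty\E\big[(P_tB_{uv})\|\psi_u-\psi_v\|^2\big]\,dt\le2\E Y_u+2\E Y_v .
\]
Now multiply \eqref{eq:spectral} by $P_t\lambda_S$, sum over $S$, take expectations and integrate in $t$. As $K\ge(L/c)^4$, we get
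\[
\sum_v\int_0^\infty\E\big[(P_tB_v)\|\psi_v\|^2\big]\,dt\le\Big(\frac{4d}{\lambda}+\frac32\Big)\sum_v\E Y_v .
\]
Together with \eqref{eq:close} and \eqref{eq:long} for $Z=B_v$, this gives
\[
\sum_v\E\big[B_v\log(1+B_v/c)\big]\le\Big(\frac{8d}{\lambda}+8\Big)\sum_v\E Y_v .
\]
Finally, $B_v\log\frac{c+Y_v}{c+B_v}\le Y_v$. So the lemma holds with $C_0=8d/\lambda+9$.\qed

\section{Switching many small coalitions}\label{app:round}

We prove Lemma~\ref{lem:improve}. By \eqref{eq:h}, $-3d\le h\le d$.

\subsection{The prices}

Let $\mathcal P$ be the family of nonempty sets of size at most $K$ that lie within one half. Then $|\mathcal P|\le2n^K$. Choose weights $\lambda_P\ge0$ to maximise
\[
\sum_{P}\lambda_Pg_h(P)-\tfrac12\|\pi\|^2-K^{-3}\sum_P\lambda_P\big(\log(|\mathcal P|\lambda_P)-1\big),
\qquad\text{where }\pi=\sum_P\lambda_P\one_P .
\]
The maximiser is unique, positive and equivariant, and it satisfies
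\begin{equation}\label{eq:gibbs}
g_h(P)=\pi(P)+K^{-3}\log(|\mathcal P|\lambda_P).
\end{equation}
Subtract \eqref{eq:gibbs} for two vectors $h,h'$, multiply by $\lambda_P-\lambda'_P$ and sum. This gives $\langle h-h',\pi-\pi'\rangle\ge\|\pi-\pi'\|^2$, so $\pi$ is $1$-Lipschitz. Multiplying \eqref{eq:gibbs} by $\lambda_P$ and using $z\log z\ge-1$ gives
\begin{equation}\label{eq:totalgain}
\sum_P\lambda_Pg_h(P)\ge\|\pi\|^2-1 .
\end{equation}
The left side is at most $2d\|\pi\|_1$, so $\|\pi\|_1=O(n)$.

Set $\lambda_\emptyset=1/|\mathcal P|$. For $w\in P$, \eqref{eq:gibbs} gives $\lambda_P\le e^{K^3(2d-\pi_w)}\lambda_{P\setminus\{w\}}$. Summing over $P\ni w$ gives $\pi_w\le e^{K^3(2d-\pi_w)}(1+\|\pi\|_1)$, and hence
\[
\lambda_P\le\pi_w\le2d+1 .
\]
It now follows from \eqref{eq:gibbs} that $g_h(P)\le\pi(P)+2/K$ and $\log(1/\lambda_P)=O(K^4)$. Any $S\subseteq U$ splits into members of $\mathcal P$ after the removal of $\cut_K(S)$ edges. So $(h,\pi+2/K)$ is admissible.

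\subsection{The new profile}

Let $c\le1/(4d+2)$ be a small positive constant. Take new independent standard Gaussians $\zeta_P$, and define $t_P\le0$ by $\mathcal N(t_P)=c\lambda_P$. Put
\[
\alpha_P=\clip\big(K^3(t_P-\zeta_P)\big),\qquad
Z_w=\clip\Big(\sum_{P\ni w}\alpha_P\Big),\qquad
\sigma'_w=\sigma_w(1-Z_w)+\sigma_{\bar w}Z_{\bar w}.
\]
Then $\sigma'$ is a profile. Call $P$ \emph{active} if $\alpha_P>0$, and \emph{partial} if $0<\alpha_P<1$. Given $\sigma$, the sets are active independently, with probabilities $c\lambda_P$. We use the elementary bounds
\begin{equation}\label{eq:mills}
\tfrac12\le\mathcal N'(t)/\mathcal N(t)\le|t|+1\qquad(t\le0).
\end{equation}
Since $|t_P|=O(K^2)$, the set $P$ is partial with probability $O(\lambda_P/K)$.

Write $\Phi$ as a sum of bounded terms, one for each edge of $G$. If the two players of an edge are met by a single active set, and that set is not partial, the term changes exactly as if this set alone had switched. Define a \emph{conflict} to be a tuple $(P,w,P',w')$ with $P\ne P'$ active, $w\in P$, $w'\in P'$, and the players of $w,w'$ equal or adjacent. By the remark after \eqref{eq:h},
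\[
\Phi(\sigma')-\Phi(\sigma)\ge\sum_{P\text{ active}}g_h(P)-O\Big(\sum_{P\text{ partial}}|P|+\#\text{conflicts}\Big).
\]
Given $\sigma$, the expected number of conflicts is $O(c^2\|\pi\|^2)$. So for small $c$, \eqref{eq:totalgain} gives
\begin{equation}\label{eq:gain}
\E\Phi(\sigma')-\E\Phi(\sigma)\ge\tfrac c2\,\E\|\pi\|^2-O(n/\log n).
\end{equation}

It remains to control the Lipschitz constant. Let $\Omega$ be the invariant set of pairs $(\sigma,\zeta)$ for which each element lies in at most $K$ active sets. Its complement has probability at most $2n/K!\le1/n$.

Compare two points of $\Omega$, and write $\Delta$ for differences. Only the sets that are active at one of the two points matter, and each element lies in at most $2K$ of them. By \eqref{eq:gibbs} and \eqref{eq:mills},
\[
|\Delta\alpha_P|\le K^3|\Delta\zeta_P|+2K^6\,|\Delta(h-\pi)(P)| .
\]
With sums restricted to the sets that matter, Cauchy--Schwarz gives
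\[
\|\Delta Z\|^2\le2K^2\sum_P|\Delta\alpha_P|^2,\qquad
\sum_P|\Delta(h-\pi)(P)|^2\le2K^2\|\Delta(h-\pi)\|^2 .
\]
So $Z$ is $O(K^8)$-Lipschitz on $\Omega$. Extend it from $\Omega$ equivariantly by (F3), apply $\clip$, and redefine $\sigma'$ using this extension. The new profile is $K^9L$-tame. It agrees with the old one on $\Omega$, so its expected potential differs by $O(1)$, and \eqref{eq:gain} still holds.\qed

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2015)]{ABS}
S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM} 62(5), article 42, 2015.

\bibitem[Bakry et~al.(2014)]{BGL}
D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Ban and Linial(2016)]{BL}
A. Ban and N. Linial. Internal partitions of regular graphs. \emph{Journal of Graph Theory} 83, 5--18, 2016.

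\bibitem[B\"arnkopf et~al.(2021)]{BNP}
P. B\"arnkopf, Z. L. Nagy and Z. Paulovics. A note on internal partitions: the 5-regular case and beyond. arXiv:2109.14421, 2021.

\bibitem[Chambolle and Darbon(2009)]{CD}
A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. \emph{International Journal of Computer Vision} 84, 288--307, 2009.

\bibitem[Cs\'oka et~al.(2020)]{CHV}
E. Cs\'oka, V. Harangi and B. Vir\'ag. Entropy and expansion. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 56, 2428--2444, 2020.

\bibitem[DeVos(2009)]{DeVos}
M. DeVos. Friendly partitions. Open Problem Garden, 2009.

\bibitem[Fr\k{a}czyk(2025)]{Fraczyk}
M. Fr\k{a}czyk. Infinitesimal containment and sparse factors of iid. Preprint, 2025.

\bibitem[Huang and Sellke(2021)]{HS}
B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

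\bibitem[Kaneko(1998)]{Kaneko}
A. Kaneko. On decomposition of triangle-free graphs under degree constraints. \emph{Journal of Graph Theory} 27, 7--9, 1998.

\bibitem[Kearns(2007)]{Kearns}
M. Kearns. Graphical games. In \emph{Algorithmic Game Theory}, chapter 7. Cambridge University Press, 2007.

\bibitem[Kirszbraun(1934)]{Kirszbraun}
M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae} 22, 77--108, 1934.

\bibitem[Lin and Zeng(2026)]{LZ}
S. Lin and Q. Zeng. Internal partitions of 5-regular and 8-regular graphs. arXiv:2610.19014, 2026.

\bibitem[Linial and Louis(2017)]{LL}
N. Linial and S. Louis. Asymptotically almost every $2r$-regular graph has an internal partition. arXiv:1708.04162, 2017.

\bibitem[Ma and Yang(2019)]{MY}
J. Ma and T. Yang. Decomposing $C_4$-free graphs under degree constraints. \emph{Journal of Graph Theory} 90, 13--23, 2019.

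\bibitem[S\'anchez Mu\~noz and Mc Gettrick(2021)]{SM}
V. S\'anchez Mu\~noz and M. Mc Gettrick. Nash equilibria in certain two-choice multi-player games played on the ladder graph. arXiv:2101.09103, 2021.

\bibitem[Shafique and Dutton(2002)]{SD}
K. H. Shafique and R. D. Dutton. On satisfactory partitioning of graphs. \emph{Congressus Numerantium} 154, 183--194, 2002.

\bibitem[Shapko et~al.(2026)]{Shapko}
D. Shapko, E. Yurov, D. Iarochkin, A. Mamleev and A. Solganik. Regular graphs without internal partitions or external bisections. arXiv:2612.27709, 2026.

\end{thebibliography}

\end{document}
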